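\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Answering Supervised Statistical Queries without Labels\\ in Non-spherical Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of supervised learning can be done without labels when the classes are Gaussian with unknown, unstructured covariance and the dimension is too large to estimate the mixture.

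For two components with equal weights and a common covariance, we prove an identity on eight unlabeled points that determines, up to sign, the correlation between the hidden label and any bounded function. Consequently every statistical query learner that asks $Q$ queries of tolerance $\tau$ in $T$ rounds can be run efficiently on $O(T\tau^{-8}\log Q)$ unlabeled points. The best rule in any class of VC dimension $V$ can also be matched, ignoring computation, to within $O(\gamma^{-3}\sqrt{V/n})$, where $(1-\gamma)/2$ is its error. These bounds hold for every dimension, covariance and separation. The exponent $8$ is optimal, and so is the rate, in the worst case over classes, for procedures that select from the class.

For a fixed number of components with different covariances and weights bounded below, we efficiently produce a constant number of runs of the learner, one of which is valid. The sample size per round is logarithmic in $Q$ and polynomial in $1/\tau$ and in the ratio of total to within-cluster covariance determinants. It has no other dependence on the dimension.
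\end{abstract}

\section{Introduction}

Supervised learning in high dimensions rests on a simple fact. The error of a classifier can be estimated from a number of labeled points that does not depend on the dimension $d$. Structural assumptions such as sparsity serve only to limit the set of classifiers that must be compared. Clustering has lacked a counterpart of this fact, and its theory has been built one structural assumption at a time.

Azizyan, Singh and Wasserman \cite{ASW} drew attention to this disparity and gave a method for a balanced mixture of two non-spherical Gaussians. They estimate the class means and the covariance entrywise from unlabeled data \cite{HP}, and pass the estimates to a supervised method \cite{CL}. This works because that particular method needs only low-order moments. Their construction raises a broader question: can the statistics needed by \emph{any} supervised method be recovered without labels when $n\ll d$?

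An example shows the difficulty. Suppose the mixture is centered, the feature $x_1$ is noise, and $x_2$ separates the clusters almost perfectly. Both $\sign(x_1)$ and $\sign(x_2)$ then behave like fair coins on the data, although one is useless and the other nearly optimal. Here we could fit a univariate mixture to each feature. For a decision tree or a neural network there is no such projection to fit, and the full mixture cannot be estimated. We show that the accuracy of such a rule can still be found, by evaluating it at suitable linear combinations of data points.

\medskip
\noindent{\bf Related work.}
The method of \cite{ASW} uses about $s^6\log d$ samples for an $s$-sparse discriminant, under a restricted eigenvalue condition. Later work gives detection and selection rates \cite{VAC}, an optimal rate for a suitably initialized EM algorithm \cite{CMZ}, and computational lower bounds \cite{FLWY}. These results concern sparse linear rules. Without structural assumptions, methods that learn or cluster the whole mixture have sample sizes that grow at least linearly in $d$ \cite{MV,BDJKKV,DDW,Bui}.

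Estimating the error of a given classifier from unlabeled data was proposed in \cite{DLB}. Balasubramanian, Donmez and Lebanon \cite{BDL} treat linear classifiers by fitting a univariate mixture to their scores. Steinhardt and Liang \cite{SL} allow nonlinear models, but require three groups of features that are independent given the label. Co-training \cite{BM} requires two such groups. A Gaussian mixture with general covariance offers no such groups. Frei et al.\ \cite{FZCG} improve a weak linear rule by self-training, with a number of unlabeled points roughly proportional to $d$. We know of no earlier dimension-free guarantee for arbitrary classifiers in our setting.

Several of our tools are borrowed. It is classical that orthogonal combinations of independent Gaussian vectors with a common covariance are independent, and Dharamshi et al.\ \cite{DNGBW} use this to split data when that covariance is unknown. The $4\times4$ matrix we use is, up to signs, the one in Riemann's theta relation, and the cancellation we exploit is the vanishing of the quadratic invariant of a binary quartic with a triple root. For linear functions our identity reduces to the familiar kurtosis formula, and our lower bound adapts the alternatives of \cite{VAC}. For general mixtures we sample derivatives of a smoothed function, as De, Mossel and Neeman \cite{DMN} do in property testing. We also use a normal approximation in the style of \cite{NP} and the robust mixture estimator of \cite{BDJKKV}.

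\medskip
\noindent{\bf Contributions.}
\begin{itemize}
\item For two components with equal weights and a common covariance, every statistical query learner \cite{Kearns} can be simulated efficiently without labels. The cost per round is $\tau^{-8}\log Q$ unlabeled points, in place of $\tau^{-2}\log Q$ labeled ones. For a single round this is optimal (Theorems~\ref{thm:sq} and~\ref{thm:lower}).
\item In the same model we obtain uniform convergence and an oracle inequality for every VC class (Corollary~\ref{cor:vc}). If the class contains a rule with error at most $0.49$, the bound is the usual supervised one, $O(\sqrt{V/n})$.
\item For any fixed number of components, with different nonsingular covariances and weights bounded below, we simulate every statistical query learner up to a list of constant size (Theorem~\ref{thm:general}). The cost is polynomial in $1/\tau$ and in a determinant ratio $\kappa$. For a common covariance, $\kappa$ is polynomial in the separation.
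\end{itemize}

Section~\ref{sec:setup} gives the models and Section~\ref{sec:method} the algorithms. Section~\ref{sec:results} contains the results and proofs, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Setup and Assumptions}
\label{sec:setup}

We observe independent copies of $X\in\RR^d$, with law $P$. The label $Y$ is never observed. Our first model is that of \cite{ASW}, without their sparsity and eigenvalue conditions.
\begin{itemize}
\item[A1)] \emph{Two balanced components:} $Y$ is uniform on $\{-1,1\}$ and $X\mid Y\sim\Ncal(\mu_0+Y\Delta,\Sigma)$. The parameters $\mu_0,\Delta,\Sigma$ are unknown and arbitrary.
\end{itemize}
The \emph{overlap} of a rule $h$ is $\Upsilon(h)=\min_\pi\PP(h(X)\ne\pi(Y))$, where $\pi$ ranges over relabelings. Under (A1) put
\[
b(\phi)=\EE[Y\phi(X)].
\]
Then $\EE[\phi(X)\mid Y=\pm1]=\EE\phi(X)\pm b(\phi)$, and $\Upsilon(h)=(1-|b(h)|)/2$ when $h$ takes values $\pm1$.

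\begin{itemize}
\item[A2)] \emph{General mixture:} $\PP(Y=a)=w_a\ge w_0$ and $X\mid Y=a\sim P_a=\Ncal(\mu_a,\Sigma_a)$ for $a\in[k]$, with every $\Sigma_a$ nonsingular and
\[
\frac{\det\operatorname{Cov}(X)}{\prod_a(\det\Sigma_a)^{w_a}}\le\kappa .
\]
Only $k$, $w_0$ and $\kappa$ are known.
\end{itemize}
The ratio is affine invariant and at least one. For a common covariance it is at most $(1+r^2)^{k-1}$, where $r$ is the largest Mahalanobis distance between means. It can be exponential in $d$ if the covariances differ substantially in many directions. No minimum separation is assumed.

A \emph{$(T,Q,\tau)$ statistical query learner} accesses labels only as follows. In each of $T$ rounds it submits a nonempty batch of measurable functions $\phi:\RR^d\to[-1,1]$, at most $Q$ in total. These may depend on earlier answers and on unlabeled data of its own. A valid answer to $\phi$ gives every $\EE[\phi(X)\mid Y=a]$ to within $\tau\le1$. When the weights are known, this is the model of \cite{Kearns} up to a constant factor in $\tau$. A run is \emph{valid} if all its answers are valid after one fixed relabeling. A guarantee that the learner has in the supervised problem therefore holds for a valid run, up to relabeling. We use queries only by evaluating them, and we count operations on real numbers.

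Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Gcal$ is the standard Gaussian measure in the relevant dimension.

\section{Proposed Method}
\label{sec:method}

Under (A1) we use the following procedure, \textsc{Reflect}. Its inputs are $n\ge8$ points, a family $\Fcal$ of functions into $[-1,1]$, and a threshold $\zeta>0$. The family is either finite or $\{\pm1\}$-valued, so the maximum in step 3 is attained.
\begin{enumerate}
\item Split the data into blocks $(X_1,\dots,X_4,X'_1,\dots,X'_4)$. In each block set
\[
\wt X_j=\tfrac12(X_1+X_2+X_3+X_4)-X_j,
\]
and define $\wt X'_j$ in the same way from the primed points.
\item Let $\wh M(\phi_1,\dots,\phi_4)$ be the average over blocks of
\begin{equation}\label{eq:M}
M(\phi_1,\dots,\phi_4)=2\prod_{j=1}^4\big(\phi_j(\wt X_j)-\phi_j(\wt X'_j)\big)-2\prod_{j=1}^4\big(\phi_j(\wt X_j)-\phi_j(X'_j)\big).
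\end{equation}
\item Let $h\in\Fcal$ maximize $\wh M(h,h,h,h)$. If the maximum is at most $\zeta$, return $\wh b=0$. Otherwise return
\[
\wh b(\phi)=\wh M(\phi,h,h,h)\big/\wh M(h,h,h,h)^{3/4}.
\]
\end{enumerate}

\subsection{Algorithm \textsc{Sketch}}
\label{sec:sketch}

Under (A2) we have no such closed formula. Instead we map each data point to a vector whose length does not depend on $d$. This vector is approximately a Gaussian mixture, and it retains what the queries can detect about the label.

We describe the algorithm in coordinates in which $P$ has mean zero and identity covariance. These coordinates are unknown. Lemma~\ref{lem:impl} shows how to carry out the steps without them.

\medskip
\noindent\textbf{Input:} Unlabeled data; functions $\phi_1,\dots,\phi_J$ into $[-1,1]$; parameters $\sigma,\eta\in(0,1)$ and $D,D',B\ge1$.
\begin{enumerate}
\item Put $\rho=\sqrt{1-\sigma^2}$ and $\wt\phi_j(x)=\EE_{G\sim\Gcal}\,\phi_j(\rho x+\sigma G)$.
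\item Draw $G_1,\dots,G_D$ and $G'_1,\dots,G'_{D'}$ from $\Gcal$. For each index $i=(j,l)\in[J]\times[D]$ let
\[
v_i=\nabla\wt\phi_j(G_l),\qquad H_i=\nabla^2\wt\phi_j(G_l).
\]
Let $A$ be the matrix whose rows are all the vectors $v_i/\eta$ and $H_iG'_{l'}$, $l'\in[D']$.
\item Define a randomized map $F(X)=(U,\,S+N')$ by
\[
U=AX+N,\qquad S_i=X^\top H_iX-\EE_{\Gcal}[X^\top H_iX\mid U].
\]
Here $N,N'$ are fresh standard normal vectors. The last term is the function of $U$ that equals the conditional expectation when $X\sim\Gcal$.
\item Using Theorem~\ref{thm:robust}, fit a mixture $\sum_r\wh w_r\wh\nu_r$ of at most $k$ Gaussians to samples of $F(X)$, $X\sim P$. Discard components of weight below $w_0/2$ and renormalize. Fit one Gaussian $\wh\nu_0$ to samples of $F(G)$, $G\sim\Gcal$.
\item For each remaining $r$, let $\wh g_r(j)$ be the average, over fresh independent $G,G'\sim\Gcal$, of
\[
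\phi_j(\rho G+\sigma G')\,\min\Big\{B,\ \frac{d\wh\nu_r}{d\wh\nu_0}(F(G))\Big\},
\]
clipped to $[-1,1]$. Return the measure $\sum_r\wh w_r\delta_{\wh g_r}$ on $\RR^J$.
\end{enumerate}

\section{Main Results}
\label{sec:results}

Until Section~\ref{sec:general}, $C$ and $c$ are positive universal constants. The upper bounds for (A1) all follow from one identity.

\begin{proposition}\label{prop:id}
Assume (A1). For all bounded measurable $\phi_1,\dots,\phi_4$,
\[
\EE\,M(\phi_1,\phi_2,\phi_3,\phi_4)=b(\phi_1)\,b(\phi_2)\,b(\phi_3)\,b(\phi_4).
\]
\end{proposition}

The reflected points can fall between or beyond the clusters, where the $\phi_j$ may be unrelated to their values on real data. The form of \eqref{eq:M} makes these contributions cancel.

\begin{proof}
Write $\Ncal_t=\Ncal(\mu_0+t\Delta,\Sigma)$. The matrix $O=\frac12\mathbf 1\mathbf 1^\top-I_4$ is orthogonal and satisfies $O\mathbf 1=\mathbf 1$. Hence, given the labels, $\wt X_1,\dots,\wt X_4$ are independent and $\wt X_j\sim\Ncal_{t_j}$, where $t=O(Y_1,\dots,Y_4)^\top$. There are two equally likely cases.

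Suppose $Y_1Y_2Y_3Y_4=1$. Either all labels agree and $t_j=Y_j$, or they split evenly and $t_j=-Y_j$. So $t$ is uniform on the sign vectors with product one, and has density $1+t_1t_2t_3t_4$ relative to the uniform law on $\{\pm1\}^4$. The reflected points then have law $\mathsf A+\mathsf B$, where
\[
\mathsf A=P^{\otimes4},\qquad \mathsf B=\big(\tfrac12\Ncal_1-\tfrac12\Ncal_{-1}\big)^{\otimes4}.
\]

Suppose $Y_1Y_2Y_3Y_4=-1$. Then three of the $t_j$ are $0$ and the other is $\pm2$. Call the resulting law $\mathsf C$. The unconditional law of the reflected points is $\mathsf L=\frac12(\mathsf A+\mathsf B+\mathsf C)$.

For finite signed measures on $(\RR^d)^4$, define the symmetric bilinear form
\[
[\mathsf U,\mathsf V]=\iint\prod_{j=1}^4\big(\phi_j(x_j)-\phi_j(x'_j)\big)\,d\mathsf U(x)\,d\mathsf V(x'),
\]
and let $\beta=\prod_jb(\phi_j)$. By independence, $[\mathsf A,\mathsf A]=0$. Also $[\mathsf C,\mathsf C]=0$, because given $t$ and $t'$ the four factors are independent, and some $j$ has $t_j=t'_j=0$, so that its factor has mean zero.

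The measure $\frac12\Ncal_1-\frac12\Ncal_{-1}$ integrates $\phi_j-z$ to $b(\phi_j)$ for every constant $z$. So $[\mathsf B,\mathsf V]$ is $\beta$ times the total mass of $\mathsf V$. In particular $[\mathsf B,\mathsf A]=[\mathsf B,\mathsf C]=\beta$ and $[\mathsf B,\mathsf B]=0$. Therefore
\[
[\mathsf L,\mathsf L]=\beta+\tfrac12[\mathsf A,\mathsf C],\qquad
[\mathsf L,\mathsf A]=\tfrac12\beta+\tfrac12[\mathsf A,\mathsf C],
\]
and $\EE M=2[\mathsf L,\mathsf L]-2[\mathsf L,\mathsf A]=\beta$.
\end{proof}

\begin{proposition}\label{prop:est}
Assume (A1) and let $\gamma=\sup_{\phi\in\Fcal}|b(\phi)|$. Suppose that
\begin{equation}\label{eq:dev}
|\wh M(\phi,\psi,\psi,\psi)-b(\phi)b(\psi)^3|\le\zeta\qquad\text{for all }\phi,\psi\in\Fcal .
\end{equation}
Then, for one sign $s_0\in\{\pm1\}$, the output of \textsc{Reflect} satisfies
\[
\sup_{\phi\in\Fcal}|\wh b(\phi)-s_0b(\phi)|\le4\min\{\zeta^{1/4},\ \zeta/\gamma^3\}.
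\]
\end{proposition}

\begin{proof}
By \eqref{eq:dev}, $\gamma^4\le\wh M(h,h,h,h)+\zeta$. If the algorithm returns zero, then $\gamma^4\le2\zeta$, and the error $\gamma$ obeys the bound.

Otherwise let $a=\wh M(h,h,h,h)^{1/4}$. Then $a^4>\zeta$ and $\gamma^4\le2a^4$. Take $s_0=\sign b(h)$ and $x=|b(h)|/a$. Since $|x^3-1|\le|x^4-1|\le\zeta/a^4$,
\[
|\wh b(\phi)-s_0b(\phi)|\le\frac{\zeta}{a^3}+\gamma|x^3-1|\le(1+2^{1/4})\frac{\zeta}{a^3}.
\]
The claim follows from $a^3\ge\max\{\zeta^{3/4},\,2^{-3/4}\gamma^3\}$.
\end{proof}

\begin{corollary}\label{cor:vc}
Assume (A1). Let $\Hcal$ be a pointwise measurable class of $\{\pm1\}$-valued rules with VC dimension $V$, and let $\gamma=\sup_{h\in\Hcal}|b(h)|$. Run \textsc{Reflect} on $\Hcal$ with $\zeta=C\sqrt{(V+\log(2/\delta))/n}$, and let $\wh h$ minimize $\wh\Upsilon=(1-|\wh b|)/2$. With probability at least $1-\delta$,
\[
\sup_{h\in\Hcal}|\wh\Upsilon(h)-\Upsilon(h)|\le2\min\{\zeta^{1/4},\zeta/\gamma^3\},
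\qquad
\Upsilon(\wh h)-\inf_{h\in\Hcal}\Upsilon(h)\le4\min\{\gamma,\ \zeta/\gamma^3\}.
\]
\end{corollary}

\begin{proof}
The kernel $M(\phi,\psi,\psi,\psi)$ is bounded by $64$. It is a Lipschitz function of twelve values, each given by a member of $\Hcal$ composed with a fixed linear map of the block. The class of kernels therefore has uniform $L^2$ covering numbers at most $(C/u)^{CV}$ at scale $u$. Dudley's entropy bound and the bounded differences inequality \cite{BLM}, with Proposition~\ref{prop:id}, give \eqref{eq:dev}. Now apply Proposition~\ref{prop:est}. Finally, the excess overlap is always at most $\gamma/2$.
\end{proof}

\paragraph{Remark:}
Halfspaces on $s$ features have $V=O(s\log(ed/s))$. The corollary competes with the best of them whether or not $\Sigma^{-1}\Delta$ is sparse. The search over $\Hcal$ may be expensive, however. The next theorem preserves computational efficiency.

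\begin{theorem}\label{thm:sq}
Assume (A1). Given any $(T,Q,\tau)$ statistical query learner and
\[
n=C\,T\,\tau^{-8}\log(2Q/\delta)
\]
unlabeled points, one can produce a run that is valid with probability at least $1-\delta$. The simulation uses $O(nQ)$ evaluations of queries and $O(n(d+Q))$ further operations.
\end{theorem}

\begin{proof}
In each round, take $n/T$ fresh points and run \textsc{Reflect} with $\zeta=(\tau/32)^4$ on all queries submitted so far. Also estimate each $\EE\phi(X)$ by its sample mean. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all sample means are within $\tau/2$ and \eqref{eq:dev} holds in every round. So each round estimates $b$ to within $\tau/8$, up to a sign that may vary between rounds.

As long as every estimate has had absolute value at most $\tau/4$, use $0$ in place of $\wh b$. The error is at most $3\tau/8$ under either labeling. When an estimate first exceeds $\tau/4$ in absolute value, store its query $\phi^*$. Then $|b(\phi^*)|>\tau/8$, and we name the labels so that $b(\phi^*)>0$. In this and every later round, the sign of $\wh b(\phi^*)$ equals that round's sign $s_0$, so we can correct for it. Answer each query with its sample mean plus or minus the corrected estimate.
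\end{proof}

Thus, for any family of mixtures satisfying (A1), an efficient statistical query classifier yields an efficient clustering method with at most polynomial overhead. For a concrete case with one round, take arbitrary features $\phi_1,\dots,\phi_Q$ into $[-1,1]$, and put
\[
f_\beta=\sum_j\beta_j\phi_j,\qquad \mathcal L(\beta)=\EE\log\big(1+e^{-Yf_\beta(X)}\big).
\]

\begin{corollary}\label{cor:lasso}
Assume (A1). Run \textsc{Reflect} on these features with $\zeta=C\sqrt{\log(2Q/\delta)/n}$, and let $\wh\beta$ solve the convex program
\[
\min_{\|\beta\|_1\le r}\ \frac1n\sum_{i=1}^n\log\cosh\frac{f_\beta(X_i)}2-\frac12\sum_j\beta_j\wh b(\phi_j).
\]
With $\gamma=\max_j|b(\phi_j)|$, and with probability at least $1-\delta$,
\[
\min\{\mathcal L(\wh\beta),\mathcal L(-\wh\beta)\}\le\min_{\|\beta\|_1\le r}\mathcal L(\beta)+Cr\min\{\zeta^{1/4},\zeta/\gamma^3\}.
\]
\end{corollary}

\begin{proof}
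The claim is trivial for $\zeta>1$. As in \cite{PNNC}, write
\[
\mathcal L(\beta)=\log2+\EE\log\cosh(f_\beta(X)/2)-\tfrac12\textstyle\sum_j\beta_jb(\phi_j).
\]
The expectation is even in $\beta$. By the contraction and bounded differences inequalities, its empirical version is uniformly within $Cr\zeta$ of it. Hoeffding's inequality gives \eqref{eq:dev}. By Proposition~\ref{prop:est}, the objective is uniformly within $Cr\min\{\zeta^{1/4},\zeta/\gamma^3\}$ of $\mathcal L(s_0\beta)-\log 2$.
\end{proof}

\paragraph{Remark:}
Given one rule $h$ with $b(h)\neq0$, we can also generate labeled examples. By \eqref{eq:M}, $M(\phi,h,h,h)=\sum_{l=1}^3W_l\,\phi(\xi_l)$, where $(\xi_1,\xi_2,\xi_3)=(\wt X_1,\wt X'_1,X'_1)$ and the weights $|W_l|\le32$ do not depend on $\phi$. Choose $l$ uniformly and give $\xi_l$ a random label $y\in\{\pm1\}$ with mean $W_l/32$. Then $\EE[y\phi(\xi_l)]=b(h)^3b(\phi)/96$ for every bounded $\phi$. Any distribution-free agnostic learner can be trained on these examples, whether or not it uses statistical queries.

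\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $Q\ge16$, $d=Q+1$, $0<\alpha\le1/8$ and $n\ge1$. There is a class $\Hcal$ of $Q$ rules, so that $V\le\log_2Q$, with the following property. For every procedure that selects $\wh h\in\Hcal$ from $n$ unlabeled points, some mixture satisfying (A1) has $\gamma\in[\alpha/2,2\alpha]$ and, with probability at least $1/2$,
\[
\Upsilon(\wh h)-\min_{h\in\Hcal}\Upsilon(h)\ge c\min\Big\{\alpha,\ \alpha^{-3}\sqrt{\tfrac{\log Q}{n}}\Big\}.
\]
Moreover, for $\tau\le1/40$, answering these $Q$ rules as queries, validly and with probability above $1/2$ under every such mixture, requires $n\ge c\,\tau^{-8}\log Q$.
\end{theorem}

\begin{proof}
Index coordinates by $0,\dots,Q$ and let $h_l(x)=\sign(x_0+x_l)$ for $l\in[Q]$. For $0<\epsilon\le\alpha$, put $\Delta_0=\alpha e_0$ and $\Delta_j=\alpha e_0+\epsilon e_j$. Let $P^{(j)}$ be the mixture with means $\pm\Delta_j$ and covariance $I-\Delta_j\Delta_j^\top$.

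Under $P^{(j)}$ we have $b(h_l)=2\Phi(u/\sqrt{2-u^2})-1$, where $\Phi$ is the normal distribution function and $u=\alpha+\epsilon\mathbf 1\{l=j\}$. This function of $u$ vanishes at zero and has derivative in $[1/2,1]$ on $[0,1/4]$. So for $j\ge1$ we have $\gamma\in[\alpha/2,2\alpha]$, and $b(h_j)$ exceeds every other $b(h_l)$ by at least $\epsilon/2$.

Let $L_j=dP^{(j)}/d\Gcal$, and let $\mathrm{He}_r$ denote the Hermite polynomials and tensors. By Mehler's formula and $\mathrm{He}_2(1)=0$,
\[
L_j(x)=1+\sum_{r=4,6,\dots}\frac{\mathrm{He}_r(1)}{r!}\big\langle\Delta_j^{\otimes r},\mathrm{He}_r(x)\big\rangle .
\]
Cram\'er's inequality gives $|\mathrm{He}_r(1)|\le2\sqrt{r!}$, and $\|\Delta_j^{\otimes r}-\Delta_0^{\otimes r}\|_F\le r(2\alpha)^{r-1}\epsilon$. By Gaussian hypercontractivity,
\[
\|L_j-L_0\|_{L^4(\Gcal)}\le2\sum_{r\ge4}3^{r/2}\,r(2\alpha)^{r-1}\epsilon\le C\alpha^3\epsilon .
\]
The explicit density gives $L_0(x)\ge\exp(-\alpha^2(x_0^2+1))$. Hence
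\[
\KL(P^{(j)}\|P^{(0)})\le\int\frac{(L_j-L_0)^2}{L_0}\,d\Gcal\le\|L_j-L_0\|_{L^4}^2\,\|1/L_0\|_{L^2}\le C\alpha^6\epsilon^2 .
\]
If $Cn\alpha^6\epsilon^2\le\frac14\log Q$, Fano's inequality shows that a uniformly chosen $j\in[Q]$ cannot be identified with probability above $1/2$. The first claim follows by taking the largest such $\epsilon\le\alpha$. For the second take $\epsilon=\alpha=5\tau$, in which case valid answers would identify $j$.
\end{proof}

\subsection{General mixtures}
\label{sec:general}

From here on, constants may depend on $k$, $w_0$ and the number $J$ of functions given to \textsc{Sketch}.

\begin{theorem}\label{thm:general}
Assume (A2). There is $C=C(k,w_0)$ such that, given any $(T,Q,\tau)$ statistical query learner and
\[
n=T\,(2\kappa/\tau)^{C}\log(2Q/\delta)
\]
unlabeled points, one can produce at most $k^{k^3}$ runs of the learner, one of which is valid with probability at least $1-\delta$. Apart from running the learner, the numbers of operations and query evaluations are polynomial in $n$, $d$ and $Q$.
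\end{theorem}

The main step is the case of a bounded number of functions. For finitely supported probability measures on $(\RR^J,\|\cdot\|_\infty)$, let $\operatorname{dist}$ be the larger of the Wasserstein distance $W_1$ and the Hausdorff distance between supports. This is a metric.

\begin{proposition}\label{prop:sketch}
Assume (A2), let $0<\epsilon\le1$, and put $g_a=(\EE_{P_a}\phi_j)_{j\le J}$. From $(2\kappa/\epsilon)^C\log(2/\delta)$ unlabeled points one can compute in polynomial time a measure with at most $k$ atoms that, with probability $1-\delta$, is within $\epsilon$ of $\sum_aw_a\delta_{g_a}$ in $\operatorname{dist}$.
\end{proposition}

We use the following result. Its error does not depend on the dimension, which is essential here.

\begin{theorem}[Bakshi et al.\ {\cite[Theorem 1.6 of the arXiv version]{BDJKKV}}]\label{thm:robust}
For each $k$ there are $C_k,c_k>0$ and a polynomial time algorithm as follows. It takes $\epsilon_1>0$ and $m^{O(k)}\operatorname{poly}_k(1/\epsilon_1)$ samples from a law on $\RR^m$ within total variation $\epsilon_1$ of a Gaussian mixture $\sum_{a\le k}w_a\nu_a$. It returns a Gaussian mixture $\sum_{r\le k'}\wh w_r\wh\nu_r$ with $k'\le k$. With high probability (say $0.99$), there is a partition $I_0,\dots,I_{k'}$ of $[k]$ such that, with $\epsilon_2=C_k\epsilon_1^{c_k}$ and for all $r\ge1$,
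\[
\sum_{a\in I_0}w_a\le\epsilon_2,\qquad\Big|\wh w_r-\sum_{a\in I_r}w_a\Big|\le\epsilon_2,\qquad\TV(\nu_a,\wh\nu_r)\le\epsilon_2\quad(a\in I_r).
\]
\end{theorem}

We work in the coordinates of Section~\ref{sec:sketch}. The letter $K$ denotes a quantity of the form $(2\kappa)^C$ that may change from line to line. Put $\Lambda=2/\sigma^2$, and write $O^*(\eta)$ for a quantity bounded by $(K\Lambda D)^C\eta$. These bounds never involve $d$ or $D'$. We use the standard inequality (see \cite{DMR})
\begin{equation}\label{eq:tv}
\TV\big(\Ncal(m,\Sigma),\Ncal(m',\Sigma')\big)\le C\big(\|\Sigma^{-1}\|^{1/2}\|m-m'\|+\|\Sigma^{-1}\|\,\|\Sigma-\Sigma'\|_F\big).
\end{equation}

Call $\nu=\Ncal(m,\Sigma)$ \emph{regular} if $\|m\|\le C$, $\|\Sigma\|\le C$ and $\KL(\nu\|\Gcal)\le C\log2\kappa$. Regularity is preserved by convex combinations of $(m,\Sigma)$ and by appending independent standard normal coordinates.

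\begin{lemma}\label{lem:reg}
Each $P_a$ is regular. There is a constant $p\in(1,2]$ such that every regular $\nu$ satisfies
\[
\|\Sigma-I\|_F^2\le C\log2\kappa,\qquad\|\Sigma^{-1}\|\le K,\qquad\|d\nu/d\Gcal\|_{L^p(\Gcal)}\le K.
\]
\end{lemma}

\begin{proof}
We have $\sum_aw_a(\Sigma_a+\mu_a\mu_a^\top)=I$. This bounds $\|\mu_a\|^2$ and $\|\Sigma_a\|$ by $1/w_0$. It also gives $\sum_aw_a\KL(P_a\|\Gcal)=-\frac12\sum_aw_a\log\det\Sigma_a\le\frac12\log\kappa$.

For regular $\nu$, an eigendirection with variance $z$ and mean $u$ contributes $\frac12(z-1-\log z+u^2)$ to $\KL(\nu\|\Gcal)$. Since $z\le C$, we have $(z-1)^2\le C(z-1-\log z)$, and the first two bounds follow. Choose $p$ so that $y=(p-1)(z-1)$ always lies in $[-\frac12,\frac12]$. The same direction contributes
\[
-\frac{p-1}2\log z-\frac12\log(1-y)+\frac{p(p-1)u^2}{2(1-y)}\le C(z-1-\log z+u^2)
\]
to $\log\int(d\nu/d\Gcal)^p\,d\Gcal$, where we used $-\log(1-y)\le y+y^2$. Sum over directions.
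\end{proof}

Next we describe the sketch geometrically. Let $Z=(X,N)$, and extend $v_i$, $H_i$ and $\wt\phi_j$ to this larger space by ignoring $N$. Let $\Pi$ project onto the row space of $[A\ \ I]$, and let $\Pi^\perp=I-\Pi$. Then $U$ and $\Pi Z$ determine each other, and
\[
S_i=Z^\top R_iZ-\tr R_i,\qquad R_i=H_i-\Pi H_i\Pi .
\]
Let $\Psi_j=(\nabla\wt\phi_j,\frac12\nabla^2\wt\phi_j)$, regarded as one Euclidean vector. Gaussian integration by parts and Bessel's inequality give $\|\nabla\wt\phi_j\|\le1/\sigma$ and $\|\nabla^2\wt\phi_j\|_F\le\sqrt2/\sigma^2$. So $\|\Psi_j\|$, $\|H_i\|_F$ and $\|R_i\|_F$ are at most $\Lambda$.

If $D'\ge CD\Lambda^4/\eta^4$, then with probability $0.99$ over step 2, for all $i$ and $j$,
\begin{equation}\label{eq:event}
\|\Pi^\perp v_i\|\le\eta,\qquad\|R_i\|\le2\eta,\qquad
\Big\|\frac1D\sum_{l}\Psi_j(G_l)^{\otimes2}-\EE_\Gcal\Psi_j^{\otimes2}\Big\|_F\le\frac{C\Lambda^2}{\sqrt D}.
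\end{equation}
The last bound is Chebyshev's inequality. For the others, a unit vector $(u,u')$ in the range of $\Pi^\perp$ has $\|Au\|=\|u'\|\le1$. Thus $|v_i^\top u|\le\eta$. With $\wh C=\frac1{D'}\sum_{l'}G'_{l'}G_{l'}^{\prime\top}$ we also get
\[
\|H_iu\|^2\le1/D'+\|H_i(\wh C-I)H_i\|_F .
\]
The last term has second moment at most $3\Lambda^4/D'$. So $\|H_i\Pi^\perp\|\le\eta$ for all $i$ with the stated probability, and $R_i=H_i\Pi^\perp+\Pi^\perp H_i\Pi$ has norm at most $2\eta$.

Fix an outcome of step 2 satisfying \eqref{eq:event}, and extend $\mu_a$ by zero and $\Sigma_a$ by the identity on $N$. Define
\[
\Gamma_{ii'}=2\langle R_i,R_{i'}\rangle,\qquad\theta_{a,i}=\langle R_i,\Sigma_a-I\rangle,\qquad
\nu_a=\operatorname{Law}_{P_a}(U)\otimes\Ncal(\theta_a,I+\Gamma).
\]
We include $a=0$, with $P_0=\Gcal$ and $\theta_0=0$. Each $\nu_a$ is a nonsingular Gaussian.

\begin{lemma}[The sketch is nearly Gaussian in each cluster]\label{lem:clt}
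For $a=0,\dots,k$, the law of $F(X)$ under $P_a$ is within $O^*(\eta)$ of $\nu_a$ in total variation.
\end{lemma}

\begin{proof}
Write $Z=\mu_a+L\xi$ with $\xi\sim\Gcal$. Here, in blocks with respect to $(\Pi,\Pi^\perp)$ and with $\Sigma=\Sigma_a$,
\[
L=\begin{pmatrix}\Sigma_{11}^{1/2}&0\\ \Sigma_{21}\Sigma_{11}^{-1/2}&(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})^{1/2}\end{pmatrix}.
\]
Then $U$ is a function of $\Pi\xi$, and $\|L-I\|_F\le K$ by Lemma~\ref{lem:reg}. Put $S^0_i=\xi^\top R_i\xi-\tr R_i$ and $E_i=L^\top R_iL-R_i$, so that $\|E_i\|_F\le K\eta$. The difference
\[
S_i-\theta_{a,i}-S_i^0=(\xi^\top E_i\xi-\tr E_i)+2\mu_a^\top R_iL\xi+\mu_a^\top R_i\mu_a
\]
has $L^2$ norm at most $K\eta$. Because of the noise $N'$, replacing $S$ by $\theta_a+S^0$ changes the law of $F$ by $O^*(\eta)$.

It remains to compare $S^0$ with $S^1\sim\Ncal(0,\Gamma)$, taken independent of $\xi$. Let $u_i=\Pi^\perp R_i(I+\Pi)\xi$. Since $\Pi R_i\Pi=0$, we have $S_i^0=\xi^\top u_i-\operatorname{div}u_i$. Integrating by parts in $\Pi^\perp\xi$ gives, for smooth $f$ with bounded derivatives,
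\[
\EE[S_i^0f(S^0)\mid\Pi\xi]=\sum_{i'}\EE[\Gamma'_{ii'}\,\partial_{i'}f(S^0)\mid\Pi\xi],\qquad
\Gamma'_{ii'}=2\xi^\top(I+\Pi)R_i\Pi^\perp R_{i'}\xi .
\]
The quadratic form $\Gamma'_{ii'}$ has mean $\Gamma_{ii'}$ and standard deviation at most $C\|R_i\|\|R_{i'}\|_F\le C\eta\Lambda$.

For a measurable set $E$, let $f(z)=\PP((\Pi\xi,z+N')\in E\mid\Pi\xi)$. Its second partial derivatives are bounded by one. Therefore
\[
\Big|\frac d{dt}\EE f\big(\sqrt t\,S^0+\sqrt{1-t}\,S^1\big)\Big|
\le\frac12\sum_{i,i'}\EE|\Gamma'_{ii'}-\Gamma_{ii'}|=O^*(\eta).
\]
Integrate over $t\in[0,1]$.
\end{proof}

\begin{lemma}[The sketch determines the cluster means of the queries]\label{lem:suff}
Let $\ell_a=d\nu_a/d\nu_0$ and suppose $\eta\le(K\Lambda D)^{-C}$. Then $\|\ell_a(F)\|_{L^p(\Gcal)}\le K$, and for all $a\in[k]$ and $j\in[J]$,
\[
\big|\EE_\Gcal[\wt\phi_j(X)\,\ell_a(F(X))]-\EE_{P_a}\wt\phi_j\big|\le K\Lambda D^{-c}.
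\]
\end{lemma}

\begin{proof}
Write $(m,\Sigma,\theta)=(\mu_a,\Sigma_a,\theta_a)$. Put $\lambda=(I+\Gamma)^{-1}\theta$ and $R=\sum_i\lambda_iR_i$. Then
\[
\|\lambda\|^2+2\|R\|_F^2=\lambda^\top\theta=\langle R,\Sigma-I\rangle\le\|R\|_F\|\Sigma-I\|_F .
\]
So $\|\lambda\|^2$ and $\|R\|_F^2$ are at most $C\log2\kappa$, and $\|R\|=O^*(\eta)$.

We first identify the reweighted measure. Let $P_*=\Ncal(m_*,\Sigma_*)$, where $m_*=\Pi m$ and $\Sigma_*=I+\Pi(\Sigma-I)\Pi$. It is regular by the data processing inequality. Its density with respect to $\Gcal$ is the likelihood ratio of $U$, so
\begin{equation}\label{eq:ell}
\ell_a(F)=\frac{dP_*}{d\Gcal}(Z)\,\exp\big(Z^\top RZ-\tr R-\|R\|_F^2\big)\cdot\exp\big(\lambda^\top N'-\tfrac12\|\lambda\|^2\big).
\end{equation}
The last factor is independent of $Z$, with mean one and $L^p$ norm at most $K$. The rest is a constant $z_*$ times the density, relative to $\Gcal$, of $P'=\Ncal(m',\Sigma')$, where
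\[
\Sigma'=(\Sigma_*^{-1}-2R)^{-1}=\Sigma_*+2\Sigma_*R\Sigma_*+4\Sigma_*R\Sigma'R\Sigma_*,\qquad m'=(I+2\Sigma'R)m_* .
\]
Since $\|\Sigma_*-I\|_F\le K$ and $\|R\|=O^*(\eta)$,
\begin{equation}\label{eq:approx}
\|\Sigma'-\Sigma_*-2R\|_F=O^*(\eta),\qquad\|m'-m_*\|=O^*(\eta).
\end{equation}
Expanding the logarithm of the Gaussian determinant gives
\[
\log\EE_{P_*}e^{Z^\top RZ}=\tr(R\Sigma_*)+\tr\big((R\Sigma_*)^2\big)+O^*(\eta)=\tr R+\|R\|_F^2+O^*(\eta),
\]
where $\tr(R\Sigma_*)=\tr R$ because $\Pi R\Pi=0$. Hence $z_*=1+O^*(\eta)$.

Also $\KL(P'\|P_*)\le C(1+\|R\|_F^2)$. The variational formula for relative entropy gives
\[
\KL(P'\|\Gcal)\le\frac p{p-1}\Big(\KL(P'\|P_*)+\log\|dP_*/d\Gcal\|_{L^p}\Big)\le C\log2\kappa .
\]
Thus $P'$ is regular, after enlarging the constants in the definition once and decreasing $p$ accordingly. With \eqref{eq:ell}, this proves the $L^p$ bound.

It remains to compare $\EE_{P'}\wt\phi_j$ with $\EE_{P_a}\wt\phi_j$. Define
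\[
\chi(x)=\big\langle\Psi_j(x),\,(m-m',\ \Sigma-\Sigma')\big\rangle,\qquad|\chi|\le K\Lambda .
\]
Move the mean and covariance linearly from those of $P'$ to those of $P_a$. The derivative of the expectation of $\wt\phi_j$ along this path is the expectation of $\chi$, and all laws on the path are regular. With $q=p/(p-1)\ge2$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
|\EE_{P_a}\wt\phi_j-\EE_{P'}\wt\phi_j|\le K\|\chi\|_{L^q(\Gcal)}\le K\Lambda^{1-2/q}(\EE_\Gcal\chi^2)^{1/q}.
\end{equation}

We now evaluate $\chi$ at the sampled points. Let $i=(j,l)$. By \eqref{eq:event} and \eqref{eq:approx}, $v_i^\top(m-m')=O^*(\eta)$. The matrix $\Sigma-\Sigma_*-2R$ has zero $(\Pi,\Pi)$ block, so
\[
\langle H_i,\Sigma-\Sigma_*-2R\rangle=\langle R_i,\Sigma-I-2R\rangle=\theta_i-(\Gamma\lambda)_i=\lambda_i .
\]
Hence $\chi(G_l)=\lambda_i/2+O^*(\eta)$, and $\frac1D\sum_l\chi(G_l)^2\le K/D$ by the condition on $\eta$. The last bound in \eqref{eq:event} controls all linear functionals of $\Psi_j$ at once, including those that depend on the $G_l$. It gives $\EE_\Gcal\chi^2\le K\Lambda^2/\sqrt D$. Substitute this in \eqref{eq:holder}.
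\end{proof}

The next lemma removes the need to know the coordinates or to form any derivative. In it, $\bar\mu$ and $\bar\Sigma$ are the mean and covariance of $P$ in the original coordinates.

\begin{lemma}[Implementation]\label{lem:impl}
\begin{enumerate}
\item[(a)] For any real $t$ and even $n_0\ge\max\{2,t^2\}$, a known linear combination of $n_0$ data points is within $K/\sqrt{n_0}$ of $\Ncal(t\bar\mu,\bar\Sigma)$ in total variation.
\item[(b)] Suppose exact draws from these Gaussians are available, and let $0<\alpha<1$. With probability $0.99$ one can construct a randomized map $\wh F$ such that $(X,\wh F(X))$ is within $\alpha$ of $(X,F(X))$ in total variation, both for $X\sim\Gcal$ and for $X\sim P$. The construction and each call use a number of draws and evaluations polynomial in $K\Lambda DD'/(\eta\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $c_i=t/n_0+(-1)^i\sqrt{(1-t^2/n_0)/n_0}$. Then $\sum c_i=t$, $\sum c_i^2=1$ and $|c_i|\le2/\sqrt{n_0}$. By affine invariance it suffices to compare $\sum c_iX_i$ with $\Gcal$ in standardized coordinates.

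Given the labels, this sum is Gaussian with mean $\sum c_i\mu_{Y_i}$ and covariance $\sum c_i^2\Sigma_{Y_i}$. The covariance is at expected Frobenius distance at most $K/\sqrt{n_0}$ from $\Sigma_w=\sum_aw_a\Sigma_a$, and $\|\Sigma_w^{-1}\|\le K$. By \eqref{eq:tv} we may replace it by $\Sigma_w$.

For any set $E$, the function $u\mapsto\Ncal(u,\Sigma_w)(E)$ has third derivatives at most $K$ in unit directions. Replace the $\mu_{Y_i}$ one at a time by centered Gaussian vectors with the same covariance $I-\Sigma_w$, which has rank below $k$. By Taylor's theorem (Lindeberg's argument), the total cost is at most $K\sum|c_i|^3\le K/\sqrt{n_0}$. The resulting law is $\Gcal$.

(b) Let $x_r$ be data points or draws from $\Gcal$, and let $G\sim\Gcal$ be fresh. In the original coordinates, the point $\sum c_rx_r+\sigma G$ is the same combination of the original $x_r$ and of a draw from $\Ncal(t\bar\mu,\bar\Sigma)$ with $t=(1-\sum c_r)/\sigma$. So $\wt\phi_j(\sum c_rx_r)$ can be estimated by averaging. This observation also covers step 5.

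Let $G,X\sim\Gcal$ be independent and put $f(t)=\wt\phi_j(G\cos t+X\sin t)$. Let $\phi_{j,r}$ be the Hermite component of $\phi_j$ of degree $r$. The process $f$ is stationary, with
\[
\EE f(0)f(t)=\sum_r\rho^{2r}\|\phi_{j,r}\|_{L^2}^2\cos^rt .
\]
The function $\cos^rt$ is the characteristic function of a law on $[-r,r]$. Hence $\EE f^{(e)}(t)^2\le\max_rr^{2e}\rho^{2r}\le C\Lambda^{2e}$ for $e\le3$. So first and second difference quotients with step $\omega\le1$, computed from averages of $n_1$ draws, estimate $f'(0)$ and $f''(0)$ with $L^2$ error at most
\[
C\Lambda^3\omega+C\omega^{-2}n_1^{-1/2}.
\]
For $G=G_l$ and $i=(j,l)$, these derivatives are
\[
f'(0)=v_i^\top X,\qquad f''(0)=q_i(X):=X^\top H_iX-v_i^\top G_l .
\]
Moreover $2G'^\top H_iX=q_i\big((X+G')/\sqrt2\big)-q_i\big((X-G')/\sqrt2\big)$, and both arguments have law $\Gcal$. Apply Markov's inequality over the draws of step 2. With probability $0.999$, we can compute $AX$ and all $q_i(X)$ to any prescribed inverse polynomial $L^2(\Gcal)$ error at polynomial cost, and $\|A\|_F$ and $\|q_i\|_{L^2}$ are polynomially bounded.

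We have $S_i=q_i(X)-\EE_\Gcal[q_i(X)\mid U]$, and the conditional expectation is a quadratic polynomial in $U$. Under $\Gcal$, $U\sim\Ncal(0,I+AA^\top)$. The Gram matrix of the monomials of degree at most two in $U$, and its inverse, therefore have polynomially bounded norms. Least squares on polynomially many draws, with inputs computed accurately enough, finds the coefficients to any inverse polynomial accuracy with probability $0.999$.

Define $\wh F$ from these approximations, with the same added noises as $F$. Given $X=x$, first $U$ and then $S+N'$ are drawn as Gaussians of identity covariance. So the conditional total variation distance $e(x)\in[0,1]$ is controlled by the errors in their means, and $\EE_\Gcal e$ can be made any inverse polynomial. Finally $\EE_Pe\le K(\EE_\Gcal e)^{1-1/p}$ by Lemma~\ref{lem:reg}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Choose the parameters in the following order. Each choice depends only on earlier ones, so all parameters and their reciprocals are at most $(2\kappa/\epsilon)^C$.
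\begin{enumerate}
\item Take $\sigma^2=\epsilon/K$. By \eqref{eq:tv} and Lemma~\ref{lem:reg}, $|\EE_{P_a}\wt\phi_j-\EE_{P_a}\phi_j|\le\epsilon$.
\item Take $D$ so that the error in Lemma~\ref{lem:suff} is at most $\epsilon$.
\item Take $B$ so that $K^pB^{1-p}\le\epsilon$. By Lemma~\ref{lem:suff}, this bounds $\EE_\Gcal(\ell_a(F)-B)_+$.
\item Take $\epsilon_1$ so that $\epsilon_1$ and the error $\epsilon_2$ of Theorem~\ref{thm:robust}, for both fits, are at most $\epsilon w_0/(4B)$.
\item Take $\eta$ so that Lemma~\ref{lem:suff} applies and the error in Lemma~\ref{lem:clt} is at most $\epsilon_1/2$. Then take $D'$ as required for \eqref{eq:event}, and $\alpha=\epsilon_1/2$.
\end{enumerate}
First run the algorithm with $\wh F$ and exact Gaussian draws. The two samples in step 4 come from laws within $\epsilon_1$ of $\sum_aw_a\nu_a$ and of $\nu_0$, so Theorem~\ref{thm:robust} applies. Since $\epsilon_2\le w_0/4$, the set $I_0$ is empty, and the retained components are exactly those with $I_r\neq\emptyset$.

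Fix $a\in I_r$ and write the measures as densities. Put $\wh\ell=\min\{B,\wh\nu_r/\wh\nu_0\}$. Then
\[
\int\big|\wh\ell-\min\{B,\ell_a\}\big|\,\nu_0
\le B\int|\nu_0-\wh\nu_0|+\int\big|\min\{B\wh\nu_0,\wh\nu_r\}-\min\{B\nu_0,\nu_a\}\big|\le6B\epsilon_2 .
\]
Passing from $\nu_0$ to the law of $F(G)$, and from $F$ to $\wh F$, costs at most $2B\epsilon_1$. By choices 1--3, the variable averaged in step 5 therefore has mean within $C\epsilon$ of $g_a(j)$. It is bounded by $B$, so $CB^2/\epsilon^2$ draws give $\|\wh g_r-g_a\|_\infty\le C\epsilon$ for all such pairs with probability $0.99$. Together with the bound on the weights, this gives error at most $C\epsilon$ in $\operatorname{dist}$.

The procedure makes polynomially many Gaussian draws. By Lemma~\ref{lem:impl}(a), all of them can be replaced by combinations of polynomially many fresh data points, at a total cost of $0.01$ in probability. The success probability remains at least $0.9$.

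Repeat $O(\log(2/\delta))$ times, and return an output that is within $2C\epsilon$ of more than half of the outputs. With probability $1-\delta$ such an output exists and has error at most $3C\epsilon$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We must keep the names of the clusters consistent across queries. Let $\epsilon=\tau/11$ and $J=\binom k2+1$. Each run stores a set $\mathcal A$ of \emph{anchor} queries, initially empty, with the answers it gave to them.

For a new query $\phi$, apply Proposition~\ref{prop:sketch} to $\mathcal A\cup\{\phi\}$. Call an estimated atom \emph{compatible} with label $a$ if it is within $2\epsilon$ of the stored answers for $a$ on every anchor. Abandon the run if some label has no compatible atom. Otherwise proceed as follows.
\begin{itemize}
\item Suppose that, for every $a$, the $\phi$-coordinates of the atoms compatible with $a$ differ by at most $10\epsilon$. Answer for $a$ with any one of them.
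\item If not, make $\phi$ an anchor. Split the run into at most $k^k$ runs, one for each assignment of atoms to labels, and answer with the assigned $\phi$-coordinates.
\end{itemize}
Also abandon a run that exceeds $\binom k2$ anchors or the learner's own budget. At most $k^{k\binom k2}\le k^{k^3}$ runs remain.

We follow one run in which all anchor answers are within $\epsilon$ of the truth. Each round uses fresh data, shared by all calls in that round. Given the past, this run has at most $(Q+1)^J$ possible inputs to Proposition~\ref{prop:sketch} in the round. A union bound shows that, with the stated $n$, all its calls succeed with probability $1-\delta$.

On that event, some atom is within $\epsilon$ of the true vector of label $a$, and this atom is compatible with $a$. In the first case the answer therefore has error at most $11\epsilon=\tau$. In the second case one of the new runs has error at most $\epsilon$, and we follow it.

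Finally, whenever this run splits, there are two atoms that differ by at most $4\epsilon$ on the old anchors and by more than $10\epsilon$ on $\phi$. So two true clusters differ by at most $6\epsilon$ on the old anchors and by more than $8\epsilon$ on $\phi$. Once $\phi$ is an anchor, that pair of clusters cannot play this role again. The run thus splits at most $\binom k2$ times and is never abandoned.
\end{proof}

\paragraph{Remark:}
The simulation does not supply the individual weights, which are not identifiable when components coincide. If the learner outputs clusterings $h:\RR^d\to[k]$, the list can still be ranked without labels. Apply Proposition~\ref{prop:sketch} to the indicators of $h=1,\dots,h=k$. The mutual information between $h(X)$ and $Y$ is $\mathrm{Ent}(\sum_aw_ag_a)-\sum_aw_a\mathrm{Ent}(g_a)$, where $\mathrm{Ent}$ is Shannon entropy. This is uniformly continuous in $W_1$, so we can select a nearly most informative member of the list.

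\section{Discussion and Open questions}
\label{sec:concl}

For two balanced Gaussians with a common covariance, the absence of labels costs a statistical query method only a polynomial in its tolerance, whatever structure the method exploits. Under (A2) the same holds up to a short list and a polynomial in $\kappa$.

Several restrictions remain. The exponent in Theorem~\ref{thm:general} is large and depends on $k$ and $w_0$, and we have not tried to optimize it. We do not know whether the dependence on $\kappa$ can be removed, as it can under (A1). The excess risk bound in Theorem~\ref{thm:lower} concerns procedures that select from $\Hcal$, and procedures allowed to leave the class may do better. It is open whether efficient learners that are not based on statistical queries can be simulated without an initial weak rule. Lastly, both algorithms use Gaussianity within clusters in an essential way, and it would be useful to know how far that assumption can be relaxed.

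\end{document}
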